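# Nonparametric Instrumental Regression: Consistency and Rate from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the error bound, consistency theorem and convergence rate of Darolles, Florens and Renault (2002) for the Tikhonov estimator of an instrumental regression. We keep their identification and estimation-error assumptions, and the positivity of the estimated operator on which their argument implicitly relies. All three results come from one inequality containing a free function. No compactness, spectral decomposition, resolvent identity or convergence theorem for the regularization bias is used, and consistency holds under weaker conditions on the tuning parameters.

Key words: instrumental variables, ill-posed problem, Tikhonov regularization, estimated operator, approximate source condition

## 1 Introduction

Consider a response $Y$, endogenous variables $Z$ and instruments $W$ linked by

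$$Y=\varphi(Z)+U,\qquad E[U\mid W]=0. \tag{1.1}$$

Recovering $\varphi$ means inverting a conditional expectation operator which is unknown and whose inverse is generally unbounded. Darolles, Florens and Renault (2002), hereafter DFR, estimate this operator by kernel smoothing and regularize the inversion. Their main result, Theorem 4.1, bounds the error and gives consistency. Their Theorem 4.2 deduces a rate.

Three lines of earlier work bear on the proof.

*i)* The argument of DFR is the shortest we know for this statement. It splits the error into three terms and transforms one of them by the identity for a difference of two resolvents. It then imports two results: a resolvent bound from Groetsch (1984), and the convergence of Tikhonov regularization for compact operators from Kress (1998). Carrasco, Florens and Renault (2007) survey the underlying spectral approach.

*ii)* Later papers obtain other bounds, often sharper, under different hypotheses or for different estimators. See Darolles, Fan, Florens and Renault (2011), Johannes, Van Bellegem and Vanhems (2011), Babii and Florens (2018) and Bennett et al. (2023). We do not reprove those results.

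*iii)* For a known monotone operator $A$, the theory of Lavrentiev regularization does without spectral decompositions. One approximates the solution by some $Ag$ and pays a price proportional to $\|g\|$. This is the method of approximate source conditions: see Hofmann (2006) and, for monotone operators, Hofmann, Kaltenbacher and Resmerita (2015) and Boţ and Hofmann (2016). Convergence for solutions in the closure of the range is also classical (see Plato (2016), Proposition 2.1), by the density argument familiar from the mean ergodic theorem.

Our tools come from the third line of work. The contribution is to insert the free function $g$ directly into the *estimated* equation, so that the estimator is never compared with its population counterpart. One choice of $g$ gives the bound of DFR term for term, and a fixed $g$ gives consistency. The resolvent computation and the imported convergence theorem both disappear, as does the Hilbert–Schmidt assumption.

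Sections 2 and 3.1 contain the whole proof. Section 3.2 examines the positivity convention that we share with DFR. Section 3.3 is a complement on asymptotic normality.

## 2 The instrumental regression and its estimator

### 2.1 Identification and regularization

Let $F$ be the distribution of $(Y,Z,W)$, with $Z\in\mathbf R^p$ and $Y$ square integrable. Norms and inner products are those of $L^2_F$. Put

$$H=L^2_F(Z),\qquad Tg=E[g(Z)\mid W],\qquad r=E[Y\mid W],\qquad A=T^*T.$$

**Assumption 1** (A.2 of DFR): *$T$ is one to one, and $T\varphi=r$ for some $\varphi\in H$.*

The range $\mathcal R(A)$ is then dense in $H$. Indeed, if $x$ is orthogonal to it, then $\|Tx\|^2=\langle Ax,x\rangle=0$, so $x=0$.

For $\alpha>0$ we write $\alpha+A$ for $\alpha I+A$. This operator is invertible, by the Riesz representation theorem for the equivalent inner product $\langle(\alpha+A)x,y\rangle$. The regularized solution is

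$$\varphi^\alpha=(\alpha+A)^{-1}A\varphi=\varphi-\alpha(\alpha+A)^{-1}\varphi. \tag{2.1}$$

For $0<\beta\le2$, the set $\Phi_\beta$ consists of the $\varphi\in H$ with $\|\varphi^\alpha-\varphi\|^2=O(\alpha^\beta)$ as $\alpha\to0$.

### 2.2 Estimation

Kernel smoothing of $N$ observations with bandwidth $h_N$ gives an estimator $\hat r$ and finite rank operators $\hat T$ and $\hat T^*$. Set $\hat A=\hat T^*\hat T$ and $\hat r^*=\hat T^*\hat r$. Given a nonrandom $\alpha=\alpha_N>0$, the estimator $\hat\varphi$ solves

$$(\alpha+\hat A)\hat\varphi=\hat r^*. \tag{2.2}$$

DFR handle $\hat T^*$ as the adjoint of $\hat T$: this is what lets them call $\hat\varphi$ uniquely defined and quote the bound $\|(\alpha+\hat A)^{-1}\|\le1/\alpha$. We follow that convention, and keep from it only

$$\langle\hat Ax,x\rangle\ge0\qquad\text{for all }x\in H. \tag{P}$$

By (P) and the Cauchy–Schwarz inequality, $\alpha\|x\|^2\le\langle(\alpha+\hat A)x,x\rangle\le\|(\alpha+\hat A)x\|\,\|x\|$. This gives the standard estimate

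$$\alpha\|x\|\le\|(\alpha+\hat A)x\|. \tag{2.3}$$

In particular $\alpha+\hat A$ is one to one. As $\hat A$ has finite rank, (2.2) has exactly one solution.

The statistical assumptions involve two rates:

$$\eta_N^2=\frac1{Nh_N^p}+h_N^{2\rho},\qquad \varepsilon_N^2=\frac1N+h_N^{2\rho},\qquad\text{where }\rho\ge2.$$

**Assumption 2** (A.4 of DFR): *$\|(\hat A-A)g\|=O_P(\eta_N\|g\|)$ for nonrandom $g\in H$.*

As in DFR, $g$ may depend on $N$.

**Assumption 3** (A.5 of DFR): *The residual $\xi=\hat r^*-\hat A\varphi$ satisfies $\|\xi\|=O_P(\varepsilon_N)$.*

Their remaining hypotheses, A.1 (Hilbert–Schmidt property) and A.3 (independent sampling), are not needed in Section 3.1.

## 3 Asymptotic properties

### 3.1 Consistency and speed of convergence

For every $g\in H$, equation (2.2) gives

$$(\alpha+\hat A)(\hat\varphi-\varphi+\alpha g)=\xi+\alpha\big[(\alpha+\hat A)g-\varphi\big].$$

By (2.3) and the triangle inequality,

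$$\boxed{\ \|\hat\varphi-\varphi\|\le\frac{\|\xi\|}{\alpha}+\|(\alpha+\hat A)g-\varphi\|+\alpha\|g\|.\ } \tag{3.1}$$

It remains to choose $g$.

**Theorem 3.1** (Theorem 4.1 of DFR, with a wider part ii): *Under Assumptions 1–3 and (P):*

*i) We have*

$$\|\hat\varphi-\varphi\|^2=O_P\left(\frac1{\alpha_N^2}\Big(\frac1N+h_N^{2\rho}\Big)+\frac1{\alpha_N^2}\Big(\frac1{Nh_N^p}+h_N^{2\rho}\Big)\|\varphi^{\alpha_N}-\varphi\|^2+\|\varphi^{\alpha_N}-\varphi\|^2\right).$$

*ii) If $\alpha_N$, $\eta_N$ and $\varepsilon_N/\alpha_N$ tend to zero, then $\|\hat\varphi-\varphi\|\to0$ in probability. This holds in particular under the conditions of DFR:*

$$\alpha_N\to0,\qquad \frac{h_N^{2\rho}}{\alpha_N^2}\to0,\qquad \frac1{\alpha_N^2Nh_N^p}=O(1). \tag{3.2}$$

**Proof.** *i)* Take $g=(\alpha+A)^{-1}\varphi$. Then $(\alpha+\hat A)g-\varphi=(\hat A-A)g$, and $\alpha\|g\|=\|\varphi^\alpha-\varphi\|$ by (2.1). By Assumptions 2 and 3, the squares of the three terms of (3.1) have the three stated orders.

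*ii)* Given $t>0$, use the density of $\mathcal R(A)$ to fix $g$ with $\|Ag-\varphi\|<t$. The right side of (3.1) tends in probability to $\|Ag-\varphi\|$. Hence $P(\|\hat\varphi-\varphi\|>t)\to0$.

Finally, (3.2) gives $h_N\to0$, $1/(N\alpha_N^2)=O(h_N^p)$ and $1/(Nh_N^p)=O(\alpha_N^2)$. So $\varepsilon_N/\alpha_N$ and $\eta_N$ tend to zero. ∎

**Theorem 3.2** (Theorem 4.2 of DFR): *Under Assumptions 1–3 and (P), let $\varphi\in\Phi_\beta$ and $\frac p{2\rho}\le\frac\beta{2+\beta}$. Take $\alpha_N=k_1N^{-1/(2+\beta)}$ and $h_N=k_2N^{-1/(2\rho)}$, with $k_1,k_2>0$. Then*

$$N^{\frac\beta{2+\beta}}\|\hat\varphi-\varphi\|^2=O_P(1).$$

**Proof.** Both $\varepsilon_N^2/\alpha_N^2$ and $\|\varphi^{\alpha_N}-\varphi\|^2$ are $O(N^{-\beta/(2+\beta)})$. Moreover $\eta_N^2/\alpha_N^2=O\big(N^{\frac p{2\rho}-\frac\beta{2+\beta}}\big)=O(1)$. Apply Theorem 3.1 i). ∎

This completes the proof of the main results. Inequality (3.1) has two further consequences.

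**Remark 3.1:** The derivation of (3.1) also applies with $\hat A=A$ and $\xi=0$, in which case $\hat\varphi=\varphi^\alpha$. The proof of ii) then shows that $\varphi^\alpha\to\varphi$ as $\alpha\to0$, for every $\varphi\in H$. The convergence theorem that DFR import is thus a special case of the argument.

**Remark 3.2:** For $g=(\alpha_N+\eta_N+A)^{-1}\varphi$, the middle term of (3.1) is $\|(\hat A-A)g-\eta_Ng\|$. Under Assumptions 1–3 and (P), we therefore get

$$\|\hat\varphi-\varphi\|=O_P\big(\varepsilon_N/\alpha_N+\|\varphi^{\alpha_N+\eta_N}-\varphi\|\big).$$

In this bound, estimating the operator simply moves the bias from $\alpha_N$ to $\alpha_N+\eta_N$.

### 3.2 The role of positivity

If $\hat T^*$ is computed as a conditional expectation under the estimated distribution, it is adjoint to $\hat T$ for the estimated inner products, and (P) may fail in $L^2_F$. The bound that DFR quote then needs a justification too.

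Our proof uses (P) only through (2.3), and the following weaker property is enough: for some constant $\kappa\ge1$, with probability tending to one,

$$\alpha_N\|x\|\le\kappa\,\|(\alpha_N+\hat A)x\|\qquad\text{for all }x\in H. \tag{3.3}$$

On this event $\hat\varphi$ is well defined, and (3.1) holds with its right side multiplied by $\kappa$. **Theorems 3.1 and 3.2 therefore hold with (3.3) in place of (P).** The bound quoted by DFR is the case $\kappa=1$, so our proof applies whenever theirs does.

The next result, proved in Appendix A, verifies (3.3) without (P). We write $f_Z$ for the density of $Z$, and $\hat f_Z,\hat f_W$ for the kernel estimators of the marginal densities.

**Proposition 3.1:** *Property (3.3) holds in each of the following cases. In ii) and iii), $\hat T$ and $\hat T^*$ are the kernel conditional expectation operators.*

*i) $\|\hat A-A\|=o_P(\alpha_N)$ in operator norm.*

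*ii) For some constants $0<c\le C$, with probability tending to one, $c\le\hat f_Z/f_Z\le C$ on $\{f_Z>0\}$ and $\hat f_W\ge0$ on the domain of integration in $w$.*

*iii) The sample is i.i.d., and $Z$ is supported on $[0,1]^p$ with density between two positive constants. The kernels are probability densities, and that of $Z$ is bounded, compactly supported and bounded away from zero near the origin. Finally, $h_N\to0$ and $Nh_N^p/\log N\to\infty$.*

The verification of A.4 in DFR's Appendix B is carried out in operator norm. With A.4 in that form, case i) covers Theorem 3.2 whenever $\frac p{2\rho}<\frac\beta{2+\beta}$. When equality holds, Assumptions 1–3 alone do not even ensure that (2.2) is solvable for a general finite rank $\hat A$ (Appendix B.1).

### 3.3 Asymptotic distribution of linear functionals

The same tools give the limit law in Theorem 4.3 of DFR, under their condition (4.8). For $\delta\in H$, $\delta\ne0$, put

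$$g_N=(\alpha_N+A)^{-1}\delta,\qquad s_N=\|Tg_N\|^2,\qquad b_N=\alpha_N\big[(\alpha_N+A)^{-1}-(\alpha_N+\hat A)^{-1}\big]\varphi.$$

DFR print $b_N$ with the opposite sign, but their proof uses this one. By (2.1), their condition (4.8) reads

$$\|g_N\|=O(\|Tg_N\|). \tag{3.4}$$

**Theorem 3.3:** *Suppose that Assumption 1 and (3.4) hold, that $\alpha_N\to0$, and that $\|\hat A-A\|=o_P(\alpha_N)$. Suppose also that $\sqrt N\xi\Rightarrow\mathcal N(0,\sigma^2A)$ in $H$ (A.7 of DFR). Then*

$$\sqrt{N/s_N}\,\langle\hat\varphi-\varphi^{\alpha_N}-b_N,\delta\rangle\Rightarrow\mathcal N(0,\sigma^2).$$

The proof is in Appendix A. The hypothesis on $\hat A$ follows from A.4 in operator norm and the tuning conditions of DFR's Theorem 4.3, which say that $\eta_N/\alpha_N\to0$.

DFR also assert that (3.4) holds for every $\delta\in\Phi_1$. That implication is false (Appendix B.2), and we do not claim the limit law for all of $\Phi_1$.

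## 4 Concluding remarks

*i)* The proof of Theorems 3.1 and 3.2 never uses the fact that $T$ is a conditional expectation. It applies to any bounded one to one operator between Hilbert spaces whose finite rank estimator satisfies Assumptions 2 and 3 and (3.3).

*ii)* Assumptions 2 and 3 are hypotheses of the theorem here, as they are in DFR. Checking them for a given smoother is a separate task, which this paper does not shorten.

## APPENDIX

## A Proofs

### A.1 Proof of Proposition 3.1

*i)* Since $\langle Ax,x\rangle\ge0$, inequality (2.3) holds for $A$. Hence $\|(\alpha+\hat A)x\|\ge(\alpha-\|\hat A-A\|)\|x\|$, and $\kappa=2$ works.

*ii)* Let $\hat f$ be the kernel estimator of the joint density of $(Z,W)$. The operators are

$$\hat Tx(w)=\frac{\int x(z)\hat f(z,w)\,dz}{\hat f_W(w)},\qquad \hat T^*\psi(z)=\frac{\int\psi(w)\hat f(z,w)\,dw}{\hat f_Z(z)},$$

where $z$ ranges over $\{f_Z>0\}$ and $\hat Tx=0$ where $\hat f_W=0$. Put $m=\hat f_Z/f_Z$. As $\hat f$ is a finite sum of products of a function of $z$ and a function of $w$, we may exchange the integrals and obtain, on the event in the statement,

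$$\langle\hat Ax,mx\rangle=\iint x(z)\,\hat Tx(w)\,\hat f(z,w)\,dw\,dz=\int(\hat Tx)^2\hat f_W\,dw\ge0.$$

Thus $c\alpha\|x\|^2\le\langle(\alpha+\hat A)x,mx\rangle\le C\|(\alpha+\hat A)x\|\,\|x\|$, and $\kappa=C/c$ works.

*iii)* Choose $a>0$ such that the kernel of $Z$ is bounded away from zero on $[-a,a]^p$. For large $N$, cut $[0,1]^p$ into equal cubes with side between $ah_N/2$ and $ah_N$. There are $O(N)$ cubes.

The number of observations in a cube is binomial, with mean $\mu$ between two fixed positive multiples of $Nh_N^p$. By Chernoff's inequality, it lies outside $[\mu/2,3\mu/2]$ with probability at most $2e^{-\mu/12}$. Since $Nh_N^p/\log N\to\infty$, all counts lie in their intervals with probability tending to one.

On that event, the cube containing $z$ bounds $\hat f_Z(z)$ from below by a positive constant. Only a bounded number of cubes contribute to $\hat f_Z(z)$, which bounds it from above. Since $\hat f_W\ge0$, case ii) applies. ∎

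### A.2 Proof of Theorem 3.3

We have $\|Tg_N\|^2\le\langle(\alpha_N+A)g_N,g_N\rangle\le\|\delta\|\,\|g_N\|$, so (3.4) makes $g_N$ bounded. Then $Ag_N=\delta-\alpha_Ng_N\to\delta$, and a weak cluster point $g$ of $(g_N)$ satisfies $Ag=\delta$. (This step is standard; compare Plato (2016), Theorem 2.4.) Remark 3.1 now gives $g_N=(\alpha_N+A)^{-1}Ag\to g$. Hence $s_N\to\|Tg\|^2>0$.

By Proposition 3.1 i), we may work on the event (3.3). Put $x_N=\sqrt N(\hat\varphi-\varphi^{\alpha_N}-b_N)$. By (2.1) and (2.2), $(\alpha_N+\hat A)x_N=\sqrt N\xi$. So $\|x_N\|=O_P(1/\alpha_N)$ and $\|(\hat A-A)x_N\|=o_P(1)$. Therefore

$$\langle x_N,\delta\rangle=\langle(\alpha_N+A)x_N,g_N\rangle=\langle\sqrt N\xi,g\rangle+o_P(1)\Rightarrow\mathcal N(0,\sigma^2\|Tg\|^2).$$

Divide by $\sqrt{s_N}$. ∎

## B Counterexamples

Let $Z$ and $W$ be jointly normal, each standard, with correlation $1/2$. The normalized Hermite polynomials $e_j$, $j\ge0$, form an orthonormal basis of $H$, and $Ae_j=4^{-j}e_j$.

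### B.1 About positivity

Take the tuning of Theorem 3.2 with $\frac p{2\rho}=\frac\beta{2+\beta}$, so that $\eta_N$ and $\alpha_N$ have the same order. Choose $j=j_N\ge1$ with $4^{-j}\le\alpha_N$, and define

$$\hat Ae_i=Ae_i\ \ (i<j),\qquad \hat Ae_j=-\alpha_Ne_j,\qquad \hat Ae_i=0\ \ (i>j).$$

Let $\varphi=e_0$ and $\hat r^*=e_0+N^{-1/2}e_j$. Then $\|\hat A-A\|\le2\alpha_N$ and $\|\xi\|=N^{-1/2}$, so Assumptions 1–3 hold. Yet (2.2) has no solution, because its left side is orthogonal to $e_j$.

This $\hat A$ is not a kernel estimator. The example shows only that a proof must use some property of $\hat A$ beyond these assumptions.

### B.2 About condition (3.4)

Let $\delta=\sum_j4^{-j}e_j$. Since $(\alpha+4^{-j})^2\ge4\alpha\,4^{-j}$,

$$\|\delta^\alpha-\delta\|^2=\sum_j\frac{\alpha^2\,16^{-j}}{(\alpha+4^{-j})^2}\le\frac\alpha4\sum_j4^{-j},$$

so $\delta\in\Phi_1$. But $\delta\notin\mathcal R(A)$, since every coefficient of a preimage would equal one. By the first paragraph of Appendix A.2, (3.4) fails for every sequence $\alpha_N\to0$.
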